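# Decentralized Optimization with Fourth-Root Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a partially separable convex problem, each node of a network owns one block of variables, and regularizers couple neighboring blocks. Lin, Kuang, Alacaoglu, and Friedlander (2025) made the communication cost of one iteration independent of the topology. We determine the total cost, in the worst case over topologies. If the local functions take $Q$ messages to write down and the problem has condition number $\kappa$, then $\tilde O(Q+\sqrt{nQ}\,\kappa^{1/4})$ messages suffice on every network with $n$ nodes. Accelerated methods send order $n\sqrt\kappa$. For strongly convex losses and Lipschitz regularizers, the dependence on the accuracy improves from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/4}$. This rate persists when smooth losses never leave their nodes. We then prove that the exponent $1/4$ is optimal. On a square grid, every randomized protocol must pay our bound up to subpolynomial factors, whatever its messages contain.

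**Keywords:** decentralized optimization, communication complexity, partial separability, proximal methods, lower bounds

## 1 Introduction

We ask how many messages a network must send to solve

$$\min_{x\in\mathbb R^{nd}}\ H(x):=F(x)+G(x),\qquad F(x)=\sum_{i=1}^n f_i(x_i),\quad G(x)=\sum_{j=1}^m G_j(x_{S_j}).\tag{1.1}$$

Node $i$ owns $x_i\in\mathbb R^d$, all terms are real-valued and convex, and $G_j$ involves only the nodes in $S_j$. The problem is *graph-guided* if every $S_j$ is a pair. The network Lasso (Hallac et al., 2015) is the standard example.

Lin et al. (2025) showed that two expected messages per iteration suffice for graph-guided problems on any topology. Their iteration bounds grow like $m^2$, and they name the dependence on $m$ as a direction for improvement. Behind their result lies a more basic question: what is the best *total* communication that can be guaranteed on every topology?

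### 1.1 Counting Messages

Two nodes are adjacent if they share a support $S_j$, and $n\ge2$. Node $i$ initially knows $f_i$ and every $G_j$ with $i\in S_j$. The supports and all problem parameters are public, and local computation is free.

A *message* is a vector of $d$ words, each of $b$ bits, sent across one edge. Forwarding it along $h$ edges costs $h$ messages. Protocols run in synchronous rounds and may share randomness. We assume that $n$ and the number of rounds are at most $2^b$.

Node $i$ outputs $\hat x_i$. The output is an *$\varepsilon$-solution* if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$. A bound $R\ge\|x^*\|$ is known, and $\varepsilon\le R^2$.

Each term belongs to a public family and is specified by a string of known length. Let $Q\ge n$ be the number of messages needed to write down all the terms. For example, least-squares losses with weighted network Lasso penalties have $Q=O(nd+m)$.

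**Assumption 1.1.** Every $f_i$ is $\mu$-strongly convex, and one of the following holds.

- **(S)** Every $G_j$ is differentiable and $G$ is $L$-smooth, with $L\ge\mu$. Set $\kappa=L/\mu$.
- **(N)** Every $G_j$ is $c_j$-Lipschitz. Set $C^2=\sum_i\big(\sum_{j:i\in S_j}c_j\big)^2$ and $\kappa=\max\{1,\,C^2/(\mu^2\varepsilon)\}$.

Throughout, $\tilde O$ hides polylogarithmic factors in the problem parameters.

### 1.2 The Square-Root Bottleneck

Two strategies are standard. Accelerated methods take about $\sqrt\kappa$ iterations, and every node communicates in each of them. Alternatively, the data can be gathered and the problem solved locally. A term can influence the solution about $\sqrt\kappa$ hops away, so the data must then travel that far. When $Q=O(n)$, both strategies cost about $n\sqrt\kappa$ on networks of large diameter.

### 1.3 Boundary Coordination

Our method moves the data only about $\ell$ hops, to cluster heads, at cost $\tilde O(Q\ell)$. The heads then take proximal-point steps whose range of influence is about $\ell$. With acceleration, $\tilde O(\sqrt\kappa/\ell)$ steps suffice.

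Sending the whole iterate between heads would cost $n\ell$ per step and cancel the gain. However, a proximal step inside a cluster is determined by its values on the cluster boundary. Every graph can be clustered so that about $n/\ell$ nodes lie on boundaries. A step therefore costs $\tilde O(n)$ messages, and the total is

$$\tilde O\big(Q\ell+n\sqrt\kappa/\ell\big).$$

Balancing the two terms gives the fourth root.

### 1.4 Contributions and Roadmap

*A method for every topology* (Sections 2–4). BoundaryProx is deterministic and sends $\tilde O(Q+\sqrt{nQ}\,\kappa^{1/4})$ messages with words of logarithmic length (Theorem 4.3). The bound involves no diameter or spectral gap.

*Losses that stay local* (Section 4.3). Smooth losses need no finite description. They are accessed only through their owners' gradients, and the exponent is still $1/4$ (Theorem 4.4).

*A matching lower bound* (Section 5). On square grids, with $Q=O(nd)$, every protocol needs $n\sqrt d\,\kappa^{1/4-o(1)}/b$ messages in both cases of Assumption 1.1 (Theorem 5.5). We make no span or oracle assumption.

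| Method | Total messages | Dependence on $\varepsilon$ |
|---|---|---|
| RandomEdge (Lin et al., 2025) | $O(n\kappa)$ | $\varepsilon^{-1}$ |
| Acceleration with smoothing (Nesterov, 2005) | $\tilde O(n\sqrt\kappa)$ | $\varepsilon^{-1/2}$ |
| Routing to one coordinator | $\tilde O(n\cdot\text{diameter})$ | logarithmic |
| **BoundaryProx** | $\tilde O(n\kappa^{1/4})$ | $\varepsilon^{-1/4}$ |
| **Any protocol, on grids with $n\ge\sqrt\kappa$** | $\ge n\kappa^{1/4-o(1)}/b$ | $\varepsilon^{-1/4+o(1)}$ |

*Table 1: Case (N) with bounded degree, fixed $d\ge3$, well-conditioned losses, and $Q=O(n)$. The first row omits the initialization term.*

### 1.5 Related Work

The known $\sqrt\kappa$ lower bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) count rounds for restricted classes of methods. They are consistent with our result: BoundaryProx still uses $\tilde O(\sqrt\kappa)$ rounds.

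Rebeschini and Tatikonda (2019) and Brown et al. (2020) study the decay of influence in network problems. Shin et al. (2020) analyze overlapping Schwarz schemes, and Ding et al. (2025) combine tree clusters with message passing. For linear iterations, the blocking covers of Leiserson et al. (1997) reduce memory traffic by treating a sparse set of vertices separately, which is close in spirit to our boundary exchange. Our outer loop is the accelerated proximal-point method (Güler, 1992; Lin et al., 2015). Our clusters come from the random partition of Calinescu et al. (2005). We know of no earlier fourth-root bound for (1.1).

The study of bit complexity in distributed optimization goes back to Tsitsiklis and Luo (1987). For sums of terms with few variables each, Dong et al. (2022) and Ghadiri et al. (2024) obtain nearly linear oracle and blackboard complexity. Theorem 5.5 shows that such bounds fail when every hop is charged. Adding up the communication across disjoint cuts is a known technique; see Chattopadhyay et al. (2014).

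Braverman et al. (2020) used the smallest eigenvalue of a random matrix to prove query lower bounds. The closest precedent for our entropy argument is Vempala (2026). He uses the Gaussian Brascamp–Lieb inequality to shrink a matrix with independent *rows* while controlling its relative entropy per entry. Our cuts instead produce a sum of independent matrices, each with arbitrary internal dependence. We remove exceptional directions in a manner analogous to the density restoration of Göös et al. (2017).

## 2 The BoundaryProx Method

We describe the method in case (S). Section 4.2 reduces case (N) to it.

### 2.1 Clusters and Heads

Given several partitions of the nodes, call a node a *boundary node* if some partition separates it from a neighbor. Let $B$ be the set of boundary nodes.

**Lemma 2.1 (Padded Clusters).** *For every graph and integer $\rho\ge1$, there are $r=\lceil\log_2 4n\rceil$ partitions into clusters such that:*

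1. *each cluster lies within distance $\tau=O(\rho\log n)$ of a node, called its head;*
2. *for each node, the ball of radius $\rho$ around it lies inside one cluster of some partition;*
3. *$|B|\le rn/\rho$.*

*Proof.* Let $\tau=8\rho\sum_{k\le n}1/k$. Draw a uniform radius in $[\tau/2,\tau]$ and a uniform ordering of the nodes. Assign each node to the first node within that radius.

Fix a ball of radius $a$, and rank all nodes by their distance to it. The ball is split only if the first node to reach it fails to cover it. For the node of rank $k$, this requires that it precede the $k-1$ nodes of lower rank and that the radius fall in an interval of length $2a$. Hence the ball is split with probability at most $\sum_k 4a/(k\tau)=a/(2\rho)$.

Draw $r$ independent partitions. Taking $a=\rho$, property 2 fails with probability at most $n2^{-r}\le1/4$. Taking $a=1$, Markov's inequality shows that property 3 fails with probability at most $1/2$. ∎

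The partitions depend only on the graph and on $\rho$, so we fix them in advance. Each node has $r$ heads. The one provided by property 2 is its *designated head*.

### 2.2 Algorithm Design

For a length scale $\ell\in[1,\sqrt\kappa]$, set

$$\lambda=\frac L{\ell^2},\qquad\theta=\frac{\ell}{\sqrt{2\kappa}},\qquad H_w(x)=H(x)+\frac\lambda2\|x-w\|^2 .$$

Let $p(w)$ minimize $H_w$. Define an approximation $\tilde p(w)$ by starting at $w$, taking one proximal-gradient step, and then taking $\rho-1$ steps of the accelerated iteration (4.1) below. In these steps the smooth part is $G+\frac\lambda2\|\cdot-w\|^2$ and the proximal part is $F$.

**Algorithm 1: BoundaryProx.**

1. Each node $i$ sends $f_i$ to its heads. For each $j$, one fixed node of $S_j$ sends $G_j$ to its heads. Set $x^0=w^0=0$.
2. For $k=0,\dots,T-1$:
   - *Boundary step.* For each $i\in B$, the designated head computes $\tilde p_i(w^k)$ and rounds it to $\hat p_i$. It sends $\hat p_i$ to node $i$, which forwards it to its heads.
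   - *Interior step.* Each head computes, on its own cluster,
$$x^{k+1}=\operatorname{argmin}\{H_{w^k}(x):x_B=\hat p_B\},\qquad w^{k+1}=x^{k+1}+\tfrac{1-\theta}{1+\theta}(x^{k+1}-x^k).\tag{2.1}$$
3. The heads of the first partition send each node $i$ a rounding of $x_i^T$.

**Proposition 2.2 (Exact Replication).** *The heads have the information needed for these steps. Each head holds the exact restriction of $x^k$ and $w^k$ to its cluster.*

*Proof.* After step 1, a head knows every term supported in its cluster. We argue by induction on $k$.

One proximal-gradient step at a node reads only its neighbors. Thus $\tilde p_i(w^k)$ depends only on the values of $w^k$ in the ball of radius $\rho$ around $i$ and on the terms supported in that ball. The designated head knows these.

Now let $P$ be any cluster. Every support that meets $P\setminus B$ is contained in $P$. Once $x_B$ is fixed, the minimization in (2.1) over $x_{P\setminus B}$ therefore separates from the other variables and uses only data held by the head of $P$. Its minimizer is unique. ∎

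Exact replication matters because momentum could amplify discrepancies between overlapping copies. Here all copies describe a single global sequence.

## 3 Communication Analysis

**Theorem 3.1 (Message Count).** *Algorithm 1 sends $O(Q\rho\log^2n+nT\log^3n)$ messages in $O(T\rho\log n)$ rounds.*

*Proof.* Step 1 costs at most $r\tau Q$ messages, and step 3 at most $\tau n$. Each boundary step costs at most

$$(r+1)\tau|B|\le(r+1)r\,n\tau/\rho=O(n\log^3n)$$

messages and takes $O(\tau)$ rounds. Interior steps send nothing. ∎

The cost of an iteration does not depend on $\rho$. Larger clusters lengthen the routes and shrink the boundary by the same factor.

## 4 Convergence Theory

### 4.1 Core Technical Lemmas

Let $\Phi=\varphi+\psi$, where $\varphi$ is $\lambda$-smooth and $\sigma$-strongly convex and $\psi$ is convex. Let $\bar x$ minimize $\Phi$, and put $\theta=\sqrt{\sigma/\lambda}$. The accelerated iteration with errors $e^k$ starts from $x^{-1}=x^0$ and reads

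$$w^k=x^k+\tfrac{1-\theta}{1+\theta}(x^k-x^{k-1}),\qquad x^{k+1}=\operatorname{prox}_{\psi/\lambda}\big(w^k-\nabla\varphi(w^k)/\lambda\big)+e^k.\tag{4.1}$$

Define

$$V_k=\Phi(x^k)-\Phi(\bar x)+\tfrac\sigma2\big\|x^{k-1}+(x^k-x^{k-1})/\theta-\bar x\big\|^2 .$$

We use the standard fact that, from any pair $(x^{k-1},x^k)$, a step with $e^k=0$ gives $V_{k+1}\le(1-\theta)V_k$ (Beck, 2017, proof of Theorem 10.42).

**Lemma 4.1 (Inexact Acceleration).** *If $\Phi$ is $\lambda'$-smooth with $\lambda'\ge\lambda$, and $\|e^j\|\le\delta$ for $j<k$, then*

$$\|x^k-\bar x\|\le\sqrt{2\lambda'/\sigma}\,\big(e^{-\theta k/2}\|x^0-\bar x\|+2\delta/\theta\big).$$

*Proof.* Smoothness makes $\sqrt{\Phi-\Phi(\bar x)}$ Lipschitz with constant $\sqrt{\lambda'/2}$. Hence $\sqrt{V_{j+1}}$ is Lipschitz in $x^{j+1}$ with constant $\sqrt{\lambda'/2+\sigma/(2\theta^2)}\le\sqrt{\lambda'}$. It follows that

$$\sqrt{V_{j+1}}\le\sqrt{(1-\theta)V_j}+\sqrt{\lambda'}\,\delta.$$

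Unroll this recursion, and use $V_0\le\lambda'\|x^0-\bar x\|^2$ and $V_k\ge\frac\sigma2\|x^k-\bar x\|^2$. ∎

**Lemma 4.2 (Accuracy of One Step).** *In Algorithm 1, for every $w$ and $k$,*

$$\|\tilde p(w)-p(w)\|\le2\ell\,e^{-(\rho-1)/(3\ell)}\|w-x^*\|,\qquad\|x^{k+1}-p(w^k)\|\le2\kappa\,\|\hat p_B-p_B(w^k)\|.$$

*Proof.* Write $p=p(w)$. The smooth part of $H_w$ is $\lambda$-strongly convex and $\lambda(\ell^2+1)$-smooth. The first proximal-gradient step does not increase the distance to $p$, and it leaves an objective gap of at most $\frac12\lambda(\ell^2+1)\|w-p\|^2$. The accelerated steps thus start with $V_0\le\lambda(\ell^2+1)\|w-p\|^2$, and each multiplies $V$ by at most $1-(\ell^2+1)^{-1/2}$. Firm nonexpansiveness gives $\|w-p\|\le\|w-x^*\|$. The first bound follows from $\ell^2+1\le2\ell^2$.

For the second bound, take $w=w^k$ and let $I$ be the complement of $B$. The function $H_w(\cdot,\hat p_B)$ is $\lambda$-strongly convex. At $p_I$ it has a subgradient of norm at most $L\|\hat p_B-p_B\|$. Its minimizer is therefore within $\ell^2\|\hat p_B-p_B\|$ of $p_I$, and $1+\ell^2\le2\kappa$. ∎

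### 4.2 Convergence under Strong Convexity

**Theorem 4.3 (Fourth-Root Communication).** *Let Assumption 1.1 hold, and put $\Lambda=\log(2\kappa R^2/\varepsilon)$. On every network, a deterministic protocol finds an $\varepsilon$-solution with*

$$O\Big(\big(Q+\sqrt{nQ}\,\kappa^{1/4}\big)\,\Lambda\log^3n\Big)$$

*messages and $\tilde O(\sqrt\kappa)$ rounds. Words of $O(\log(nd)+\Lambda)$ bits suffice.*

*Proof.* *Step 1: Parameters in case (S).* Set

$$\ell=\max\{1,\sqrt{n/Q}\,\kappa^{1/4}\},\qquad\delta=\frac{\sqrt\varepsilon}{24\kappa},$$

$$\rho=1+\Big\lceil3\ell\log\frac{72\kappa^2R}\delta\Big\rceil,\qquad T=\Big\lceil\frac2\theta\log\frac{4\sqrt\kappa R}{\sqrt\varepsilon}\Big\rceil .$$

Round the boundary values with total Euclidean error at most $\delta/(4\kappa)$.

*Step 2: Convergence.* The envelope $\varphi(w)=\min_xH_w(x)$ has minimizer $x^*$ and is $\lambda$-smooth. It is $\mu/2$-strongly convex because $\lambda\ge\mu$. Moreover, $p(w)=w-\nabla\varphi(w)/\lambda$. Hence (2.1) is iteration (4.1) with $\psi=0$, $\sigma=\mu/2$, and $e^k=x^{k+1}-p(w^k)$.

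Suppose that $\|e^j\|\le\delta$ for all $j<k$. Lemma 4.1 gives

$$\|x^j-x^*\|\le2\sqrt\kappa\,e^{-\theta j/2}R+\sqrt\varepsilon/4\qquad(j\le k).\tag{4.2}$$

In particular, $\|w^k-x^*\|\le9\sqrt\kappa R$. Lemma 4.2 and the choice of $\rho$ now give $\|\tilde p(w^k)-p(w^k)\|\le\delta/(4\kappa)$, and then $\|e^k\|\le\delta$.

By induction, (4.2) holds at $j=T$, so $\|x^T-x^*\|\le\frac34\sqrt\varepsilon$. This leaves $\sqrt\varepsilon/4$ for the final rounding. All transmitted iterates have norm $O(\sqrt\kappa R)$, which gives the word length.

*Step 3: Cost.* We have $\rho=O(\ell\Lambda)$ and $T=O(\sqrt\kappa\Lambda/\ell)$. Apply Theorem 3.1.

*Step 4: Case (N).* Discard constant regularizers. Put $a_i=\sum_{j:i\in S_j}c_j$ and $L=2\kappa\mu$. Replace $G_j$ by its Moreau envelope with smoothness

$$L_j=\frac{Lc_j}{\max_{i\in S_j}a_i},$$

and call the sum $\tilde G$. Since $\sum_{j:i\in S_j}L_j\le L$ for every $i$, the function $\tilde G$ is $L$-smooth. Also,

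$$0\le G-\tilde G\le\sum_j\frac{c_j^2}{2L_j}\le\frac1{2L}\sum_jc_j\sum_{i\in S_j}a_i=\frac{C^2}{2L}.\tag{4.3}$$

Let $\tilde x$ minimize $F+\tilde G$. Adding the strong convexity inequalities at $\tilde x$ and $x^*$ gives $\mu\|\tilde x-x^*\|^2\le C^2/(2L)\le\mu\varepsilon/4$. Now apply case (S) to $F+\tilde G$ with accuracy $\varepsilon/4$ and radius $2R$. ∎

### 4.3 Specialization: Losses That Stay Local

In multi-task learning, $f_i$ encodes data that node $i$ may be unwilling to send. Let $Q_G$ be $n$ plus the number of messages needed to describe the regularizers.

**Theorem 4.4 (Gradient Access to the Losses).** *Let Assumption 1.1 hold, let $F$ be $L_F$-smooth, and put $\kappa_F=L_F/\mu$. Suppose that $f_i$ is accessible only to node $i$, through its gradient. Then an $\varepsilon$-solution can be found with*

$$\tilde O\big(Q_G\sqrt{\kappa_F}+\sqrt{nQ_G}\,(\kappa_F\kappa)^{1/4}\big)$$

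*messages.*

*Proof.* By Step 4 above, it suffices to treat case (S). Run (4.1) with $\varphi=F$, $\psi=G$, and $\lambda=L_F$. By Lemma 4.1 with $\lambda'=L_F+L$, we need $\tilde O(\sqrt{\kappa_F})$ steps, each with error at most $\delta=\sqrt\varepsilon/\operatorname{poly}(\kappa,\kappa_F)$.

In each step, node $i$ computes $z_i=w_i-\nabla f_i(w_i)/L_F$ and rounds it to one message. The total rounding error is at most $\delta/2$, and the proximal map is nonexpansive. It remains to minimize

$$\textstyle\sum_i\frac{L_F}2\|x_i-z_i\|^2+G(x)$$

to distance $\delta/2$. This problem has description length $Q_G$ and condition number $\max\{1,\kappa/\kappa_F\}$. Its solution has norm at most $R\operatorname{poly}(\kappa,\kappa_F)$. Theorem 4.3 solves it with $\tilde O(Q_G+\sqrt{nQ_G}(\kappa/\kappa_F)^{1/4})$ messages. ∎

For the network Lasso with public weights, $Q_G=n$. With well-conditioned losses, the cost is then $\tilde O(n\kappa^{1/4})$ in every dimension.

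### 4.4 Convergence without Strong Convexity

**Corollary 4.5 (Convex Objectives).** *Let the $f_i$ be convex and the $G_j$ Lipschitz, and let $H$ have a minimizer of norm at most $R$. Then $\tilde O\big(Q+\sqrt{nQ\,CR/\varepsilon}\big)$ messages suffice to reach $H(\hat x)-H^*\le\varepsilon$. A known Lipschitz constant of $H$ on the ball of radius $3R$ enters only the logarithms.*

*Proof.* Set $\mu=\varepsilon/(2R^2)$ and $L=\max\{\mu,2C^2/\varepsilon\}$. By (4.3), the minimizer $\tilde x$ of $F+\frac\mu2\|\cdot\|^2+\tilde G$ satisfies $H(\tilde x)+\frac\mu2\|\tilde x\|^2\le H^*+\varepsilon/2$. In particular, $\|\tilde x\|\le2R$. Use case (S) of Theorem 4.3 to approximate $\tilde x$ closely enough that $H$ changes by at most $\varepsilon/2$. ∎

## 5 Lower Bound Theory

We build a problem whose solution reveals whether a sum of matrices is nearly singular. The summands are stored far apart on a grid, so information about them must cross many disjoint cuts. Auxiliary notation in this section and the appendix is independent of Sections 2–4.

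### 5.1 Preliminaries

For a sufficiently large integer $s$, set

$$\Gamma=2^s,\qquad N=\Gamma^s,\qquad t=\Gamma^3 .$$

Thus $\Gamma$ and $t$ are $N^{o(1)}$. For a random vector or matrix $X$, let $\mathcal D(X)$ be the relative entropy of its law with respect to the standard Gaussian. Appendix A proves the following result.

**Proposition 5.1 (Near Singularity).** *Let $A_1,\dots,A_t$ be independent random $N\times N$ matrices with $\sum_i\mathcal D(A_i)\le N^2\Gamma^{-19}$. Then, for $0<\eta\le1$,*

$$\Pr\Big[\sigma_{\min}\Big(\sum_iA_i\Big)\le\eta\Big]\ge10^{-4}\,\eta/\sqrt t .$$

### 5.2 The Hard Instance

Let $q\le N$ be a power of two with $3q\le d$, and put $\ell=N/q$. A *tile input* consists of $N\times N$ matrices $M_1,\dots,M_t$ with $\|M_i\|\le4$ and a vector $\xi\in\mathbb R^N$ with $\|\xi\|\le2\sqrt N$. All entries are integer multiples of $N^{-100}$. Write $M=\sum_iM_i$. Split the matrices into $q\times q$ blocks $M_i[a,c]$, for $a,c\in[\ell]$, and split vectors accordingly.

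A *tile* is a grid with $\ell$ rows and $P=5t\ell$ columns. Its $i$th *core* is the $\ell\times\ell$ square formed by columns $(5i-3)\ell+1,\dots,(5i-2)\ell$. Node $(a,h)$ has variables $u_{a,h},v_{a,h},w_{a,h}\in\mathbb R^q$. Collect all variables in $z$, and put $x=(u_{a,1})_a\in\mathbb R^N$.

We define linear residuals that force the tile to compute $Mx$.

- *Copying.* For $h\ge2$, take $u_{a,h}-u_{a,h-1}$. If $h$ is the $c$th column of a core, also take $v_{c,h}-u_{c,h}$ and, for $a\ne c$, take $v_{a,h}-v_{a',h}$. Here $a'$ is the row next to $a$ in the direction of $c$.
- *Summation.* If $h$ is the $c$th column of core $i$, take $w_{a,h}-w_{a,h-1}-M_i[a,c]\,v_{a,h}$. For other $h$, take $w_{a,h}-w_{a,h-1}$, where $w_{a,0}=0$.
- *Output.* Take $w_{a,P}$.

Let $\mathcal Lz$ be the list of residuals. There are at most $20t\ell^2$ of them. Each involves one node or two adjacent nodes, and we assign it to an edge containing those nodes. Each variable appears in $O(1)$ residuals, so $\|\mathcal L\|=O(1)$.

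Set

$$\gamma=t^2\sqrt{Nq},\qquad\Omega^2=20t\ell^2\gamma^2=20t^5\ell N^2,\qquad\mu=(t^5\ell N)^{-2},\qquad\varrho=\Omega/\sqrt\mu .$$

The tile objective is

$$H_{\rm tile}(z)=\frac\mu2\|z\|^2-\langle\xi,x\rangle+\sum_e\psi\big((\mathcal Lz)_e\big),\tag{5.1}$$

where $\psi=\frac12\|\cdot\|^2$ in case (S) and $\psi=\gamma\|\cdot\|$ in case (N). Its minimizer $z^*$ satisfies $\|z^*\|\le\|\xi\|/\mu$.

### 5.3 Supporting Lemmas

For an interval $I\subseteq[N]$, let $\Pi_I$ be the projection onto the coordinates in $I$.

**Lemma 5.2 (Gap in the Solution Norm).** *The following hold for both choices of $\psi$.*

*(a) Suppose that $\|M^\top\pi-\xi\|\le\sqrt\mu$. Suppose also that all entries of $\pi$, and of $M_i^\top\Pi_I\pi$ for every $i$ and $I$, have magnitude at most $t\sqrt N$. Then $\|z^*\|\le2\varrho$.*

*(b) Suppose that a unit vector $x_0$ satisfies $\|Mx_0\|\le N^{-6}$ and $|\langle\xi,x_0\rangle|\ge1/20$. Then $\|z^*\|\ge10\varrho$.*

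*Proof.* (a) Each $v_{a,h}$ in the $c$th column of a core equals $x_c$ plus the copying residuals along its path from $u_{c,1}$. In row $a$, the output residual minus all summation residuals equals the sum of the terms $M_i[a,c]v_{a,h}$. Substitute the first identity into the second, pair with $\pi_a$, and sum over $a$. This gives

$$\langle\pi,Mx\rangle=\langle y,\mathcal Lz\rangle\qquad\text{for all }z,$$

with $y$ as follows. On summation and output residuals, $y_e=\pm\pi_a$. On a copying residual, $-y_e$ is the sum of $M_i[a,c]^\top\pi_a$ over the core positions downstream of $e$.

For each $i$, these positions have a single $c$ and an interval of rows $a$. Hence $\|y_e\|\le t\cdot t\sqrt N\cdot\sqrt q=\gamma$. Both choices of $\psi$ satisfy $\psi(r)\ge\langle y_e,r\rangle-\gamma^2/2$. Therefore

$$0=H_{\rm tile}(0)\ge H_{\rm tile}(z^*)\ge\tfrac\mu2\|z^*\|^2-\sqrt\mu\|z^*\|-\Omega^2/2 .$$

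It follows that $\sqrt\mu\|z^*\|\le\Omega+2\le2\Omega$.

(b) Build $z_0$ from $x=x_0$ by making all copying and summation residuals zero, with $v=0$ outside the cores. Then $\|\mathcal Lz_0\|=\|Mx_0\|$. Each column of $w$ has norm at most $4t$, so $\|z_0\|^2\le P(2+16t^2)\le100t^3\ell$.

Pairing the optimality condition for (5.1) with $z_0$ gives

$$\mu\langle z^*,z_0\rangle+\langle y^*,\mathcal Lz_0\rangle=\langle\xi,x_0\rangle,$$

where $y_e^*\in\partial\psi((\mathcal Lz^*)_e)$. For large $s$, we have $\|y^*\|\le\max\{\Omega,\|\mathcal L\|\|\xi\|/\mu\}\le N^5$. Hence

$$\|z^*\|\ge\frac1{40\mu\|z_0\|}\ge\frac{t\varrho}{2000}\ge10\varrho.\qquad∎$$

**Lemma 5.3 (Typical Inputs).** *Let the $A_i$ be independent standard Gaussian matrices, and let $\xi$ be independent and uniform on the sphere of radius $\sqrt N$. With probability at least $1-2t^{-1/2}$, all $\|A_i\|\le3\sqrt N$, and rounding $M_i=A_i/\sqrt N$ and $\xi$ gives a tile input that satisfies Lemma 5.2(a).*

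*Proof.* Each norm bound fails with probability at most $e^{-N/2}$. Before rounding, put $\pi=M^{-\top}\xi$.

The norm of a row of an inverse matrix is the reciprocal of the distance from the corresponding column to the span of the other columns. By rotation invariance, $\|\pi\|$ is therefore distributed as $N/(\sqrt t\,|\zeta|)$ with $\zeta$ standard normal. Thus $\Pr[\|\pi\|>N]\le t^{-1/2}$.

For an orthogonal matrix $O$, replacing every $A_i$ by $OA_i$ rotates $\pi$. Replacing $(A_i,\xi)$ by $(A_iO,O^\top\xi)$ fixes $\pi$ and rotates $M_i^\top\Pi_I\pi$. Each of these vectors therefore has a rotation-invariant law.

By concentration on the sphere and a union bound, with probability at least $1-1/N$ every entry of every such vector is $O(\sqrt{\log N/N})$ times that vector's norm. On the events above, the entries are $O(\sqrt{N\log N})\le t\sqrt N/2$. Rounding changes these vectors and $M^\top\pi-\xi$ by at most $N^{-90}$. ∎

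A *product test of length $\beta$* is defined as follows. For each value of $\xi$ and of a random seed, it partitions the inputs $(M_1,\dots,M_t)$ into at most $2^\beta$ Cartesian products. It labels each part "small" or "large". The correct answer is "small" if $\|z^*\|\le2\varrho$ and "large" if $\|z^*\|\ge10\varrho$. Otherwise, either answer is correct.

**Lemma 5.4 (Product Tests Are Long).** *A product test that is correct with probability at least $3/4$ on every tile input has length $\beta\ge N^22^{-O(s)}$.*

*Proof.* Draw standard Gaussian matrices $A_1,\dots,A_t$. Record which of them satisfy $\|A_i\|\le3\sqrt N$, and reject if any does not. Otherwise, run the test $k=\Theta(\log N)$ times on the rounded matrices $A_i/\sqrt N$. Each run uses a fresh seed and a fresh $\xi$ as in Lemma 5.3. Accept if most runs answer "small".

By Lemma 5.3, a union bound over the runs, and a Chernoff bound, this procedure accepts with probability at least $0.9$.

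Now fix matrices with $\sigma_{\min}(\sum_iA_i)\le N^{-6}$ that pass the norm check. In each run, Lemma 5.2(b) applies with probability at least $0.9$. The runs therefore answer "large" independently, each with probability above $2/3$. For a suitable constant in $k$,

$$\Pr\Big[\text{accept and }\sigma_{\min}\Big(\sum_iA_i\Big)\le N^{-6}\Big]\le N^{-8}.\tag{5.2}$$

Condition on the seeds, the vectors $\xi$, the norm checks, and the parts containing the input. This restricts the Gaussian measure to a Cartesian product, so the $A_i$ remain independent. Their total relative entropy is $\log(1/p)$, where $p$ is the measure of that product. Its expectation is at most $t+k\beta$.

Suppose that $10(t+k\beta)\le N^2\Gamma^{-19}$. By Markov's inequality, with probability at least $0.8$ the procedure accepts and Proposition 5.1 applies conditionally. The left side of (5.2) is then at least $0.8\cdot10^{-4}N^{-6}/\sqrt t>N^{-8}$, a contradiction. ∎

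### 5.4 Main Result

**Theorem 5.5 (The Fourth Root Is Optimal).** *There are absolute constants $K$ and $\kappa_0$ with the following property. Let $d\ge3$ and $\kappa\ge\max\{\kappa_0,d^2\}$, and let the network be a square grid with $n\ge\sqrt\kappa$ nodes. In each of cases (S) and (N), there are parameters $\mu,R,\varepsilon$ with $R^2/\varepsilon\le\kappa$, and a finite family of graph-guided problems, such that:*

1. *every problem satisfies Assumption 1.1 with condition number at most $\kappa$;*
2. *each $f_i$ is $\frac\mu2\|x_i\|^2$ plus a linear function;*
3. *each term is described by $O(d^2)$ numbers of $O(\log\kappa)$ bits;*
4. *every randomized protocol that finds an $\varepsilon$-solution of all these problems sends, on one of them, an expected number of messages at least*

$$\frac{n\sqrt d\;\kappa^{1/4}}{b\;2^{K\sqrt{\log\kappa}}}.$$

For a suitable $b=\Theta(\log(n\kappa))$, these problems have $Q=O(nd)$. Theorem 4.3 solves them with $\tilde O(n\sqrt d\,\kappa^{1/4})$ messages, because $d\le\sqrt\kappa$. The two bounds agree up to $\kappa^{o(1)}\operatorname{polylog}n$. Since $\kappa_F=1$, Theorem 4.4 is matched as well.

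*Proof.* *Step 1: Pack the tiles.* Give each tile $2\ell$ unused rows above and below it. If $\sqrt n\ge5t\ell$, the grid holds $J\ge n/(100t\ell^2)$ disjoint padded tiles. Give each tile its own input. Unused coordinates carry only the term $\frac\mu2\|\cdot\|^2$, and unused edges carry the zero regularizer.

Set $\varepsilon=J\varrho^2$ and $R^2=4JN/\mu^2$. Then $1\le R^2/\varepsilon\le1/\mu$. In case (S), $L=O(1)$. In case (N), $C^2=O(J\Omega^2)$. In both cases the condition number is at most

$$\kappa_s:=K_0/\mu=K_0t^{10}N^4/q^2$$

for an absolute constant $K_0\ge1$.

*Step 2: Choose the parameters.* For each $s$, let $q$ be the largest power of two with $q\le\min\{N,d/3\}$. Take the largest $s$ with $\kappa_s\le\kappa$. It is large when $\kappa_0$ is large, and $s\le\sqrt{\log_2\kappa}$ because $\kappa_s\ge N^2$.

Since $\kappa_{s+1}/\kappa_s\le2^{O(s)}$, we have $N^4/q^2\ge\kappa2^{-O(s)}$. Either $q>d/6$, or $q=N\ge\sqrt\kappa\,2^{-O(s)}$. In both cases,

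$$q\ge d\,2^{-O(s)},\qquad N\ge\sqrt d\,\kappa^{1/4}2^{-O(s)}.\tag{5.3}$$

Also $\sqrt n\ge\kappa_s^{1/4}\ge5t\ell$, as Step 1 requires.

*Step 3: Find a cheap family of cuts.* Suppose that a protocol sends at most $\mathcal M$ messages in expectation on every problem. Let $\nu$ be any distribution on tile inputs, and draw the $J$ inputs independently from $\nu$.

For $j\in[\ell]$, the *$j$th region* of a core consists of the nodes within $\ell_\infty$-distance $j$ of that core. Every node that initially knows part of $M_i$ lies in every region of core $i$. The sets of edges leaving these regions are disjoint over all tiles, cores, and $j$.

Choose a tile and $j$ uniformly. Call a message *crossing* if it enters or leaves the $j$th region of one of that tile's cores. The expected number of crossing messages is at most $\mathcal M/(J\ell)$. The expected squared error on the tile is at most $\varrho^2$.

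By Markov's inequality, with probability at least $1-\frac18-\frac19>\frac34$, there are at most $8\mathcal M/(J\ell)$ crossing messages and the error on the tile is at most $3\varrho$. Fix the tile, $j$, the other inputs, and the protocol's randomness so that this still holds with probability at least $3/4$ under $\nu$.

*Step 4: Extract a product test.* Order the crossing messages by round, then by directed edge, then by position on that edge. Deliver only the first $\lfloor8\mathcal M/(J\ell)\rfloor$ of them. Record the round, edge, and content of each delivered message. Outputs left undefined by this truncation are set to zero.

For each of the $t$ regions and for their complement, also record the squared norm of its share of the tile's output. Cap this number at $50\varrho^2$ and round it to within $\varrho^2/(t+1)$. The record distinguishes output norm at most $5\varrho$ from output norm at least $7\varrho$. Its length is

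$$\beta=O\big(db\,\mathcal M/(J\ell)+t\log t\big).$$

Fix $\xi$. The behavior of region $i$ depends only on $M_i$ and the messages delivered to it. The behavior of the complement depends only on the messages delivered to it. By induction on rounds, if two inputs give the same record, then so does every input obtained by exchanging some of their matrices $M_i$. Hence the inputs with a given record form a Cartesian product.

For every $\nu$, we thus have a product test of length $\beta$ that is correct with probability at least $3/4$ under $\nu$. There are finitely many tile inputs. The minimax theorem gives a randomized product test that has this guarantee on every input.

*Step 5: Combine the bounds.* Lemma 5.4 gives $\beta\ge N^22^{-O(s)}$. Therefore

$$\mathcal M\ge\frac{J\ell N^2}{db}\,2^{-O(s)}\ge\frac{nNq}{db}\,2^{-O(s)} .$$

Now apply (5.3). ∎

## 6 Conclusion and Future Work

In the worst case over topologies, the total communication for partially separable problems with short descriptions grows as the fourth root of the condition number. The upper bound balances moving data against moving boundary values. The lower bound shows that no encoding improves this balance on a grid.

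The results have several limits. The upper bound assumes a known topology and does not charge for the computation at the heads. It also requires that regularizers can be described to nearby nodes, and we do not know whether it extends to regularizers given only by an oracle. The lower bound uses norms of general linear expressions, so the plain network Lasso may be easier. Finally, a factor $2^{O(\sqrt{\log\kappa})}\operatorname{polylog}n$ separates the two bounds.

## Appendix A. Proof of Proposition 5.1

We repeatedly replace the matrices by smaller ones, in such a way that near singularity of the smaller sum implies near singularity of the larger one. Each reduction divides the dimension by $\Gamma$ and the relative entropy by $\Gamma^2/2^{13}$. After $s$ reductions, only scalars remain, and they are close to Gaussian.

We write $\Pi_Y$ for the orthogonal projection onto $Y$, and $U\ominus Y=U\cap Y^\perp$ for $Y\subseteq U$. A projected variable is compared with the standard Gaussian on its own subspace. The random variable $\mathcal D(X\mid\mathcal G)$ is the relative entropy of the conditional law of $X$. The *uniform* law on subspaces is the rotation-invariant one. Finite relative entropy implies absolute continuity, so the random matrices below have full rank almost surely. All choices are made measurably.

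We use the chain rule, data processing, and the variational inequality

$$\mathbb E_{\mathsf P}\,g\le\operatorname{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}\,e^g.\tag{A.1}$$

We also use the entropic Gaussian Brascamp–Lieb inequality (see Carlen and Cordero-Erausquin, 2009). If a random subspace $Y$ is independent of $X$ and $\mathbb E\Pi_Y\preceq\theta I$, then

$$\mathbb E_Y\,\mathcal D(\Pi_YX)\le\theta\,\mathcal D(X).\tag{A.2}$$

Indeed, the score of a projection is the conditional expectation of the projected score. Jensen's inequality gives (A.2) for relative Fisher information, and integrating along the Ornstein–Uhlenbeck flow gives it for relative entropy. For a matrix $X$, apply (A.2) to $\Pi_Y\otimes I$.

**Lemma A.1 (Compression).** *Let $Y$ be a random $k$-dimensional subspace of $\mathbb R^p$, with $2k\le p$, whose law has relative entropy $\Delta$ with respect to the uniform law. There is a subspace $V$, depending only on the law of $Y$, with $\dim V\le\Delta/k$ and the following property. If $\dim V<k$, then for every random matrix $X$ with $p$ rows that is independent of $Y$,*

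$$\omega(Y):=\mathcal D(\Pi_{Y+V}X)-\mathcal D(\Pi_VX)\qquad\text{satisfies}\qquad\mathbb E\,\omega(Y)\le\frac{16k}p\,\mathcal D(X).$$

*For each fixed $Y$ and each subspace $Y'\subseteq Y\cap V^\perp$, moreover,*

$$\mathbb E\,\mathcal D\big(\Pi_{Y'}X\mid\Pi_{(Y+V)\ominus Y'}X\big)\le\omega(Y).$$

*Proof.* Write $Y_V=(Y+V)\ominus V$, and start with $V_0=\{0\}$. At stage $j\le k$, look for a unit vector $e_j\perp V_{j-1}$ such that

$$\alpha_j=\|\Pi_{Y_{V_{j-1}}}e_j\|^2$$

has mean above $16k/p$. If there is one, put $V_j=V_{j-1}+\mathbb Re_j$. Let $V$ be the last subspace constructed. If $\dim V<k$, then $\mathbb E\Pi_{Y_V}\preceq(16k/p)I$.

To bound $\dim V$, consider the same functions $\alpha_j$ under the uniform law. Rotations that fix $V_{j-1}$ pointwise preserve $\alpha_1,\dots,\alpha_{j-1}$. Given these values, $Y_{V_{j-1}}$ is therefore uniform in a space of dimension $p'\ge p/2$. Multiplying $\alpha_j$ by an independent $\chi^2_{p'}$ variable gives a $\chi^2_k$ variable. By Jensen's inequality, the conditional mean of $e^{p\alpha_j/8}$ is at most $\mathbb Ee^{\chi_k^2/4}\le e^k$.

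Apply (A.1) with $g=\frac p8\sum_j\alpha_j$. This gives $2k\dim V\le\Delta+k\dim V$, so $\dim V\le\Delta/k$.

By the chain rule, $\omega(Y)=\mathbb E_X\mathcal D(\Pi_{Y_V}X\mid\Pi_VX)$. Applying (A.2) conditionally on $\Pi_VX$ bounds its mean. The last claim follows from the chain rule and the inclusion $V\subseteq(Y+V)\ominus Y'$. ∎

**Lemma A.2 (One Summand Reveals Little about a Kernel).** *Let $A_1,\dots,A_t$ be independent $p\times p'$ matrices, with $p'<p$ and $\sum_i\mathcal D(A_i)\le D$. Let $U$ be the left kernel of their sum. For each $i$, the law of $U$ given $A_i$ has expected relative entropy at most $2D+2p^2/t^2$ with respect to the uniform law.*

*Proof.* Let $\mathsf P$ be the law of $(A_i,U)$, and let $\mathsf P_0$ be its law when all summands are standard Gaussian. Let $\mathsf Q$ be the product of the Gaussian and uniform laws. Data processing gives $\operatorname{KL}(\mathsf P\|\mathsf P_0)\le D$. Using (A.1),

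$$\operatorname{KL}(\mathsf P\|\mathsf Q)=\operatorname{KL}(\mathsf P\|\mathsf P_0)+\mathbb E_{\mathsf P}\log\frac{d\mathsf P_0}{d\mathsf Q}\le2D+\log\mathbb E_{\mathsf Q}\Big(\frac{d\mathsf P_0}{d\mathsf Q}\Big)^2.$$

The last expectation is the squared Hilbert–Schmidt norm of $\phi\mapsto\mathbb E_{\mathsf P_0}[\phi(U)\mid A_i]$.

In the Gaussian case, put $X=t^{-1/2}\sum_jA_j$. Functions of $U$ are functions of $X$ that are invariant under $X\mapsto XO$ for orthogonal $O$. Conditioning on $A_i$ multiplies the degree-$k$ Hermite component of a function of $X$ by $t^{-k/2}$.

The invariant Hermite space of degree $k$ has the same dimension as the space of invariant homogeneous polynomials of degree $k$. By the first fundamental theorem for the orthogonal group (Weyl, 1939), the invariant polynomials are generated by the $p(p+1)/2$ entries of $XX^\top$, each of degree two. The squared Hilbert–Schmidt norm is therefore at most

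$$(1-t^{-2})^{-p(p+1)/2}\le e^{2p^2/t^2}.$$

The chain rule for $\operatorname{KL}(\mathsf P\|\mathsf Q)$ completes the proof. ∎

**Lemma A.3 (Dimension Reduction).** *Let $A_1,\dots,A_t$ be independent $p\times p$ matrices, with $p=\Gamma k$ and $\sum_i\mathcal D(A_i)=D$. Using additional randomness, one can construct a $\sigma$-algebra $\mathcal G$, an event $E\in\mathcal G$, and $k\times k$ matrices $A_i'$ with these properties. On $E$, the $A_i'$ are independent given $\mathcal G$, and $\sigma_{\min}(\sum_iA_i)\le\sigma_{\min}(\sum_iA_i')$. Moreover,*

$$\mathbb E\Big[\mathbf 1_E\sum_i\mathcal D(A_i'\mid\mathcal G)\Big]\le\frac{2^{13}D}{\Gamma^2},\qquad\Pr[E^c]\le2\Gamma^2\Big(\frac{tD}{p^2}+\frac1t\Big).$$

*Proof.* Put $h=p/2$ and $\Delta=2D+2p^2/t^2$.

*Step 1: Reveal half of the columns.* Split $A_i=[B_i\;C_i]$ into two $p\times h$ blocks, and put $C=\sum_iC_i$. Let $U$ be the left kernel of $\sum_iB_i$, which has dimension $h$. Draw a uniform $4k$-dimensional subspace $Y\subseteq U$, and put $W=U\ominus Y$.

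Let $\mathcal H$ be generated by $B_1,\dots,B_t$ and $Y$. Given $\mathcal H$, the $C_i$ are independent, and the law of $C_i$ depends only on $B_i$.

*Step 2: Compress the rows.* A uniform $U$ would produce a uniform orthogonal pair $(W,Y)$. By Lemma A.2, data processing, and the chain rule, the law of $Y$ given $(B_i,W)$ has expected relative entropy at most $\Delta$ with respect to the uniform law in $W^\perp$.

Given $(B_i,W)$, the matrix $C_i$ is independent of $\mathcal H$. Apply Lemma A.1 in $W^\perp$, conditionally on $(B_i,W,\Pi_WC_i)$, with $X=\Pi_{W^\perp}C_i$. It produces $V_i\subseteq W^\perp$, a function of $(B_i,W)$, with $\mathbb E\dim V_i\le\Delta/(4k)$.

Let $E_1\in\mathcal H$ be the event $\sum_i\dim V_i\le2k$. On $E_1$, choose an $\mathcal H$-measurable subspace $Y'\subseteq Y$ of dimension $2k$ that is orthogonal to every $V_i$. Define

$$X_i=\Pi_{Y'}C_i,\qquad\Xi_i=\Pi_{(U+V_i)\ominus Y'}C_i .$$

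Since $\dim W^\perp\ge h$, Lemma A.1 and the chain rule give

$$\mathbb E\big[\mathbf 1_{E_1}\mathcal D(X_i\mid\mathcal H,\Xi_i)\big]\le\frac{64k}h\,\mathcal D(A_i)=\frac{128}\Gamma\,\mathcal D(A_i).\tag{A.3}$$

Let $\mathcal H'$ be generated by $\mathcal H$ and all the $\Xi_i$. Given $\mathcal H'$, the $X_i$ are independent, and the law of $X_i$ depends only on $(\mathcal H,\Xi_i)$.

*Step 3: Compress the columns.* Work on $E_1$. Put $W'=U\ominus Y'$ and $Z=\ker(\Pi_{W'}C)\subseteq\mathbb R^h$. The subspace $Z$ is $\mathcal H'$-measurable and has dimension $2k$.

Apply Lemma A.2, conditionally on $\mathcal H$, to the transposes of the matrices $\Pi_{W'}C_j$. Their expected total relative entropy is at most $D$. By conditional independence, the law of $Z$ given $(\mathcal H,\Xi_i)$ equals its law given $(\mathcal H,\Pi_{W'}C_i)$. Its relative entropy with respect to the uniform law, multiplied by $\mathbf 1_{E_1}$, therefore has mean at most $\Delta$.

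Given $(\mathcal H,\Xi_i)$, the matrix $X_i$ is independent of $\mathcal H'$. Apply Lemma A.1 conditionally to $Z$ and $X_i^\top$. It produces $V_i'\subseteq\mathbb R^h$ with $\mathbb E[\mathbf 1_{E_1}\dim V_i']\le\Delta/(2k)$.

Let $E\subseteq E_1$ be the event that also $\sum_i\dim V_i'\le k$. On $E$, choose an $\mathcal H'$-measurable subspace $Z'\subseteq Z$ of dimension $k$ that is orthogonal to every $V_i'$. Let $\mathcal G$ be generated by $\mathcal H'$ and all the matrices $X_i\Pi_{(Z+V_i')\ominus Z'}$.

Given $\mathcal G$, the matrices $X_i\Pi_{Z'}$ are independent. Lemma A.1 and (A.3) give

$$\mathbb E\big[\mathbf 1_E\,\mathcal D(X_i\Pi_{Z'}\mid\mathcal G)\big]\le\frac{32k}h\cdot\frac{128}\Gamma\,\mathcal D(A_i)=\frac{2^{13}}{\Gamma^2}\,\mathcal D(A_i).$$

Markov's inequality gives $\Pr[E^c]\le t\Delta/(8k^2)+t\Delta/(2k^2)\le t\Delta/k^2$, which is the claimed bound.

*Step 4: Return to square matrices.* The restriction of $\Pi_{Y'}C$ to $Z\ominus Z'$ is $\mathcal G$-measurable and has rank at most $k$. Choose a $k$-dimensional subspace $Y''\subseteq Y'$ orthogonal to its range. Let $A_i'$ represent $\Pi_{Y''}C_i|_{Z'}$ in $\mathcal G$-measurable orthonormal bases. This projection preserves conditional independence and does not increase relative entropy.

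Finally,

$$\sigma_{\min}\Big(\sum_iA_i\Big)\le\sigma_{\min}(\Pi_UC)\le\sigma_{\min}(\Pi_{Y'}C|_Z)\le\sigma_{\min}(\Pi_{Y''}C|_{Z'}).$$

Each inequality compares a square block-triangular matrix with one of its square diagonal blocks. The three zero blocks are $\Pi_U\sum_iB_i$, $\Pi_{W'}C|_Z$, and $\Pi_{Y''}C|_{Z\ominus Z'}$. ∎

*Proof of Proposition 5.1.* Apply Lemma A.3 $s$ times, each time conditionally on everything revealed so far. Let $D_j$ be the total conditional relative entropy after $j$ reductions, set to zero if one of them has failed. The dimension at that point is $N_j=N/\Gamma^j$, and

$$\mathbb ED_j/N_j^2\le2^{13j}\Gamma^{-19}\le\Gamma^{-6}\qquad(j\le s).$$

Each reduction therefore fails with probability at most $2\Gamma^2(t\Gamma^{-6}+1/t)=4/\Gamma$. For large $s$, with probability at least $1/2$ no reduction fails and $D_s\le10^{-5}$.

Condition on such an outcome. We have independent scalars $a_1,\dots,a_t$ with total relative entropy at most $10^{-5}$, and $\sigma_{\min}(\sum_iA_i)\le|\sum_ia_i|$.

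Sum each half of these scalars and multiply by $\sqrt{2/t}$. By data processing and Pinsker's inequality, each of the two resulting variables has a density within $L^1$-distance $0.005$ of the standard normal density. The normal density exceeds $0.05$ on $[-2,2]$. Each of the two densities is therefore at least $0.02$ on $[-2,2]$, outside a set of length at most $1/6$.

It follows that their convolution is at least $4\cdot10^{-4}$ throughout $[-1,1]$. Conditionally,

$$\Pr\Big[\Big|\sum_ia_i\Big|\le\eta\Big]\ge8\cdot10^{-4}\,\eta\sqrt{2/t}.$$

Multiplying by $1/2$ proves the proposition. ∎

## References

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

A. Beck. *First-Order Methods in Optimization*. SIAM, 2017.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

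R. Brown, F. Rossi, K. Solovey, M. T. Wolf, and M. Pavone. On local computation for optimization in multi-agent systems. arXiv:2002.12313, 2020.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*, 34, 2005.

E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 19, 2009.

A. Chattopadhyay, J. Radhakrishnan, and A. Rudra. Topology matters in communication. *FOCS*, 2014.

K. Ding, M. Maros, and G. Scutari. A new decomposition paradigm for graph-structured nonlinear programs via message passing. arXiv:2512.24676, 2025.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.

M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

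M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

O. Güler. New proximal point algorithms for convex minimization. *SIAM J. Optim.*, 2, 1992.

D. Hallac, J. Leskovec, and S. Boyd. Network Lasso: clustering and optimization in large graphs. *KDD*, 2015.

C. E. Leiserson, S. Rao, and S. Toledo. Efficient out-of-core algorithms for linear relaxation using blocking covers. *J. Comput. Syst. Sci.*, 54, 1997.

H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. *NeurIPS*, 2015.

Y. Lin, Y. Kuang, A. Alacaoglu, and M. P. Friedlander. Decentralized optimization with topology-independent communication. arXiv:2509.14488, 2025.

Yu. Nesterov. Smooth minimization of non-smooth functions. *Math. Program.*, 103, 2005.

P. Rebeschini and S. Tatikonda. Locality in network optimization. *IEEE Trans. Control Netw. Syst.*, 6, 2019.

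K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.

S. Shin, V. M. Zavala, and M. Anitescu. Decentralized schemes with overlap for solving graph-structured optimization problems. *IEEE Trans. Control Netw. Syst.*, 7, 2020.

J. N. Tsitsiklis and Z.-Q. Luo. Communication complexity of convex optimization. *J. Complexity*, 3, 1987.

S. S. Vempala. A nearly quadratic lower bound for linear optimization over convex bodies in the membership oracle model. arXiv:2609.30215, 2026.

H. Weyl. *The Classical Groups*. Princeton University Press, 1939.
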